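# Statistical Inference for High-Dimensional Binary Regression With an Unknown Link: No Statistical Cost and a Sharp Computational Barrier

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Debiased inference for high-dimensional binary regression treats the link function as known and smooth. This article determines what that assumption is worth when the design distribution is unknown. It does not affect the minimax rate. For an unknown monotone link, which may even jump, the optimal length of a confidence interval (CI) for a normalized coefficient is of order $n^{-1/2}+k\log p/n$, where $k$ is the sparsity. For computation, however, the assumption is essential. When the link has Hölder smoothness $s\in[1,2]$, the optimal length among polynomial-time procedures is $n^{-1/2}+(k/n)^{s/2}$, up to a factor $n^{o(1)}$. The upper bound is attained by a new link-free weighting method. The lower bound assumes the hardness of learning with errors, which follows from the worst-case hardness of lattice problems. In particular, for Lipschitz links and polynomially growing $k\ll\sqrt n/\log p$, root-$n$ CIs exist, but no polynomial-time method improves on the estimation rate $\sqrt{k/n}$ by any power of $n$.

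**KEYWORDS** Computational barrier; Confidence interval; Learning with errors; Link functions; Optimality; Weighting

## 1. Introduction

There are two established ways to assess one covariate in a high-dimensional regression with a binary outcome. Bias correction specifies the link function and leaves the design distribution unknown. Model-X methods specify the design distribution and leave the link unknown. Cai, Guo, and Ma (2021), who developed the first approach for a general class of links, draw this contrast in their Section 2.3. In observational studies, neither object is usually known, and the logistic or probit link is chosen for convenience. It is therefore important to understand what remains possible without either piece of knowledge.

### 1.1. Problem Formulation

We observe independent pairs $(X_i,y_i)\in\mathbb R^p\times\{0,1\}$, $1\le i\le n$. Write $X=(V,A,W^\top)^\top\sim P_X$, where $A$ is the covariate of interest, $V$ is a reference covariate, and $W\in\mathbb R^{p-2}$ collects the others. The model is

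$$
P(y=1\mid X)=f(X^\top\beta)=f(\beta_1V+\theta A+W^\top\gamma),\qquad \|\beta\|_0\le k. \tag{1}
$$

Both $P_X$ and the nondecreasing link $f:\mathbb R\to[0,1]$ are unknown. The hypothesis $\theta=0$ does not depend on the scale of $\beta$. For CIs we fix the scale by $\beta_1=1$, so that $\theta$ is the effect of $A$ in units of the effect of $V$. We address three questions:

1. What is the optimal length of a CI for $\theta$?
2. What is the optimal length among CIs computable in polynomial time?
3. How many observations does root-$n$ inference require in each case?

*Example 1. Unspecified latent error.* If $y=\mathbf 1\{X^\top\beta\ge e\}$ with $e$ independent of $X$, then $f$ is the distribution function of $e$. A bounded error density gives a Lipschitz link, and atoms give jumps.

*Example 2. Approximately logistic link.* One may be willing to assume only that $f$ and $f'$ are uniformly close to the logistic function and its derivative. Our computational lower bound already applies in this case.

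### 1.2. Main Results and Contributions

First, the link need not be known. We construct a test of $\theta=0$ whose level is controlled in finite samples for every design matrix and every monotone link. Under nondegeneracy conditions, it detects effects of order $n^{-1/2}+k\log p/n$. The associated CI has length of that order, which is minimax optimal. No continuity of the link, symmetry of the design, or sparsity of an inverse Hessian is required.

Second, this length cannot in general be attained in polynomial time. For links of smoothness $s\in[1,2]$, we give a polynomial-time CI of length $n^{-1/2}+(k\log^4p/n)^{s/2}$. We then prove that the exponent is optimal if learning with errors (LWE) is hard. Table 1 summarizes the results.

**Table 1.** Optimal CI lengths with unknown design, for $k\le p^c$ and $c<1/2$. The last column omits factors $n^{o(1)}$, and its last two lower bounds assume LWE.

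| Link | All procedures | Polynomial time |
|---|---|---|
| Known and smooth (Cai, Guo, and Ma 2021) | $n^{-1/2}+k\log p/n$, up to $\sqrt{\log n}$ | $n^{-1/2}+k/n$ |
| Unknown, $s=2$ | $n^{-1/2}+k\log p/n$ | $n^{-1/2}+k/n$ |
| Unknown, $1<s<2$ | $n^{-1/2}+k\log p/n$ | $n^{-1/2}+(k/n)^{s/2}$ |
| Unknown, Lipschitz | $n^{-1/2}+k\log p/n$ | $(k/n)^{1/2}$ |

Thus, root-$n$ inference needs about $k^2$ observations in principle, and about $k^{s/(s-1)}$ in polynomial time. For Lipschitz links, no fixed power of $k$ suffices. The lower bound holds when the data come from a randomized experiment with Gaussian covariates and an exactly logistic, or exactly probit, link. An efficient procedure cannot verify that it is in this favorable situation.

### 1.3. Related Work

Bias correction was introduced by Zhang and Zhang (2014), van de Geer et al. (2014), and Javanmard and Montanari (2014). Cai and Guo (2017) obtained the minimax CI length in the linear model. For binary outcomes with a known smooth link, Cai, Guo, and Ma (2021) proved the upper bound $n^{-1/2}+k\log p\sqrt{\log n}/n$ and the lower bound $n^{-1/2}+k\log p/n$.

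With an unknown link and fixed dimension, root-$n$ inference is classical under smoothness conditions (Klein and Spady 1993; Balabdaoui, Groeneboom, and Hendrickx 2019). In high dimensions, Eftekhari, Banerjee, and Ritov (2021) treat elliptically symmetric designs, where the problem reduces to a linear one. Wu, Wang, and Fu (2023) debias a single-index estimator under smoothness and additional sparsity conditions.

Our procedures use several existing ideas. Balancing against a class of regression functions is studied by Athey, Imbens, and Wager (2018) and Hirshberg and Wager (2021). Selecting a largest balanced subsample is due to Zubizarreta, Paredes, and Rosenbaum (2014). Our initial estimator combines differencing (Yatchew 1997), an iteration in the spirit of Kalai and Sastry (2009), and hard thresholding at an enlarged sparsity level (Jain, Tewari, and Kar 2014).

Computational barriers for testing linear functionals in sparse linear regression are studied by Xie and Huang (2026). Lattice-based hardness for Gaussian data originates with Bruna et al. (2021), and Song, Zadik, and Bruna (2021) applied it to periodic links. Our conversion of LWE samples into Gaussian vectors follows Gupte, Vafa, and Vaikuntanathan (2022). Aligning oscillations of a propensity score and a regression function goes back to Robins and Ritov (1997). The new difficulty here is that a monotone link correlates the outcome with the secret index. We are not aware of an earlier lattice-based lower bound for the length of a CI.

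### 1.4. Organization and Notation

Section 2 constructs the procedures, and Section 3 gives their guarantees and the minimax rate. Section 4 establishes the computational barrier. Section 5 discusses the results. All proofs are in the Appendix.

We assume $p\ge n$. For $I\subset\{1,\dots,n\}$, put $\|x\|_I^2=\sum_{i\in I}x_i^2$. The letter $Z$ denotes an independent standard normal variable, with density $\phi$ and distribution function $\Phi$. Positive constants $c,C$ may change between occurrences and depend only on fixed quantities, such as the level $\alpha$ and the constant $M$ below. Terms $o(1)$ are uniform over the parameter space.

## 2. Statistical Inference and Link-Free Weighting

### 2.1. An Error Decomposition

For a trial value $t$ of $\theta$, let

$$
\mu_i=f(X_i^\top\beta),\qquad \mu_i^t=f(\beta_1V_i+tA_i+W_i^\top\gamma),\qquad \varepsilon_i=y_i-\mu_i .
$$

We use weights $z=z(t)$ from the box

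$$
\mathcal Z=\{z\in[-1,1]^n:\ z_iA_i\ge|z_i|\text{ for all }i\}.
$$

A weight vanishes if $|A_i|<1$, and otherwise has the sign of $A_i$. Given fitted values $\hat\mu$, the score $S(t)=\langle z,y-\hat\mu\rangle$ satisfies

$$
S(t)=\underbrace{\langle z,\varepsilon\rangle}_{\text{noise}}
+\underbrace{\operatorname{sign}(\theta-t)\,D(t)}_{\text{signal}}
+\underbrace{R(t)}_{\text{imbalance}}, \tag{2}
$$

where $D(t)=\sum_i|z_i|\,|\mu_i-\mu_i^t|$ and $R(t)=\langle z,\mu^t-\hat\mu\rangle$. Monotonicity alone determines the sign of the signal. We therefore maximize $\|z\|_1$ subject to constraints that control $R(t)$.

Given a bound $|\theta|\le M$, let $\mathcal T=\{-M+jn^{-1/2}:j=0,1,\dots\}\cap[-M,M]$. The estimator associated with a score is

$$
\min\{t\in\mathcal T:S(t)\le0\}, \tag{3}
$$

with value $M$ if this set is empty.

### 2.2. CIs and Tests by Exhaustive Balancing

Put $x_i^t=(V_i+tA_i,W_i^\top)^\top$ and $\Gamma=12\{k\log p+n^{1/3}\log(2n)\}$. Define

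$$
\mathcal M_t=\big\{(g(b^\top x_i^t))_{i\le n}:\ \|b\|_0\le k,\ g:\mathbb R\to[0,1]\text{ nondecreasing}\big\}.
$$

This is a finite union of polytopes. It contains $\mu^t$ if $\beta_1=1$ or $t=0$.

Choose $z\in\mathcal Z\cap\{-1,0,1\}^n$, with support $I$, to maximize $|I|$ subject to

$$
|\langle z,\nu-\nu'\rangle|\le\sqrt\Gamma\,\|\nu-\nu'\|_I+4\Gamma
\qquad\text{for all }\nu,\nu'\in\mathcal M_t. \tag{4}
$$

The zero vector is feasible, and ties are broken by a fixed rule. Let $\hat\mu$ minimize $\|y-\nu\|_I$ over $\nu\in\mathcal M_t$. Denote the resulting estimator (3) by $\hat\theta$. To test $\theta=0$, take $t=0$ and reject when

$$
|S(0)|>\sqrt{|I|\log(2/\alpha)/2}+8\Gamma. \tag{5}
$$

### 2.3. A Polynomial-Time Procedure

Here $\beta_1=1$. We use two independent samples of size $n$, which affects only constants.

*Initial estimation.* Write $\tilde X=(A,W^\top)^\top$ and $\tilde\beta=(\theta,\gamma^\top)^\top$. Divide the first sample into $J=\lceil C_1\log n\rceil$ folds of size $N=\lfloor n/J\rfloor$. Divide $[0,1)$ into $\ell=\lceil\sqrt N\rceil$ equal bins. For a vector $b$, assign observation $i$ to the bin containing $V_i+\tilde X_i^\top b$, if there is one. On fold $j$, compute

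$$
g_j(b)=\frac1N\sum_{\text{bins }E}\ \sum_{i\text{ assigned to }E}(y_i-\bar y_E)\tilde X_i,
$$

where $\bar y_E$ is the bin average. Starting from $b^0=0$, iterate

$$
b^{j}=\operatorname{HT}\{b^{j-1}+M^{-3}g_j(b^{j-1})\},\qquad 1\le j\le J. \tag{6}
$$

The operator $\operatorname{HT}$ keeps the $C_2k$ entries of largest magnitude. The constant $C_1$ and the integer $C_2$ are sufficiently large in terms of $M$. Let $\hat\gamma$ be the part of $b^J$ corresponding to $W$.

*Weighting.* On the second sample, set $T_i=V_i+tA_i+W_i^\top\hat\gamma$. Maximize $\|z\|_1$ over $z\in\mathcal Z$, subject to $z_i=0$ whenever $T_i\notin[0,1]$, and

$$
\sup_u\Big|\sum_{i:T_i\ge u}z_i\Big|\le\sqrt n,\qquad
\sup_u\Big\|\sum_{i:T_i\ge u}z_iW_i\Big\|_\infty\le\sqrt n\log^2p. \tag{7}
$$

Since $\|z\|_1$ is linear on $\mathcal Z$, this is a linear program with $O(np)$ constraints. Take $\hat\mu=0$ and denote the estimator (3) by $\check\theta$. It does not use the smoothness of the link.

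## 3. Theoretical Properties

### 3.1. Validity, Power, and Asymptotic Normality

Fix $M\ge2$. The conditions on the link are as follows.

**(L).** For all $v\le u$, $f(u)-f(v)\ge M^{-1}\int_v^ue^{-Mx^2}dx$.

**(L$_s$).** The link is $M$-Lipschitz. If $1<s\le2$, then also $|f'(u)-f'(v)|\le M|u-v|^{s-1}$ for all $u,v$.

The conditions on the design are as follows.

**(A1).** For every unit vector $u$, $\mathbb E\exp\{(u^\top X)^2/M^2\}\le2$ and $\operatorname{var}(u^\top X)\ge1/M$.

**(A2).** Given $(A,W)$, the variable $V$ has a density of at least $M^{-1}\exp\{-M(v^2+\zeta^2)\}$, for some $\zeta=\zeta(A,W)$ with $\mathbb E\zeta^2\le M$.

**(A3).** $\mathbb E\min\{P(A\ge1\mid W),P(A\le-1\mid W)\}\ge1/M$.

For suitable $M$, these conditions cover all centered Gaussian designs with eigenvalues bounded away from zero and infinity. They also allow a binary $A$ coded as $\pm1$, and discrete $W$. Something beyond (A1) is needed for identification. For example, if $A$ is an increasing nonlinear function of $V$ and $\gamma=0$, any $\theta\ge0$ can be absorbed into the link.

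Let $\Theta_0(k)$ be the set of models (1) satisfying (L), (A1)–(A3), $\beta_1=1$, and $\|\beta\|_2\le M$. For $s\in[1,2]$, let $\Theta_s(k)$ be the subset that also satisfies (L$_s$). These spaces decrease with $s$.

**Theorem 1.** Consider model (1), with no normalization of $\beta_1$.

(i) If $\theta=0$, then for every design matrix and every nondecreasing link, the test (5) rejects with conditional probability at most $\alpha+n^{-2}$.

(ii) Suppose (L) and (A1)–(A3) hold and $\|\beta\|_2\le M$. For large $n$, the test rejects with probability at least $1-\alpha$ whenever $|\theta|\ge C(n^{-1/2}+k\log p/n)$.

(iii) Suppose (L) and (A1)–(A3) hold, $\|\beta\|_2\le M$, $\theta=0$, and $k\log p=o(\sqrt n)$. Then $S(0)/\{\sum_{i\in I}\hat\mu_i(1-\hat\mu_i)\}^{1/2}\to_dN(0,1)$.

### 3.2. Optimal Expected Lengths

Let $L_\alpha^*(\Theta)$ be the smallest worst-case expected length over $\Theta$, among CIs for $\theta$ with coverage at least $1-\alpha$ on $\Theta$.

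**Theorem 2.** For large $n$, the interval $\hat\theta\pm C(n^{-1/2}+k\log p/n)$ has coverage at least $1-\alpha$ on $\Theta_0(k)$. Suppose also that $M$ exceeds an absolute constant, $\alpha<1/2$, and $3\le k\le\min\{p^c,n/\log p\}$ for some $c<1/2$. Then, for every $s\in\{0\}\cup[1,2]$,

$$
L_\alpha^*(\Theta_s(k))\asymp\frac1{\sqrt n}+\frac{k\log p}n .
$$

*Remark 1.* Running the procedure with $k=\lfloor\sqrt n/\log p\rfloor$ gives a single root-$n$ CI that is valid at all smaller sparsity levels and for all links satisfying (L).

### 3.3. Guarantees in Polynomial Time

Put $r_n=(k\log^4p/n)^{1/2}$. The iteration (6) needs no warm start, and its error contains no term for nonparametric estimation of the link.

**Theorem 3.** If $r_n\to0$, then $\|b^J-\tilde\beta\|_2\le Cr_n$ with probability $1-o(1)$, uniformly over $\Theta_1(k)$.

**Theorem 4.** Let $s\in[1,2]$ and $r_n\to0$. For large $n$, the interval $\check\theta\pm C(n^{-1/2}+r_n^s)$ has coverage at least $1-\alpha$ on $\Theta_s(k)$. It is computable in time polynomial in $n$ and $p$.

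## 4. Statistical Inference When Computation Is Limited

A polynomial-time procedure may be randomized, and it reads each real input to polynomially many bits. We use the following form of the LWE assumption.

**(H).** For every integer $K\ge1$, there are moduli $q=q(d)$ with $d^K\le q\le d^{O(1)}$, and error distributions on the integers of magnitude at most $qd^{-K}$, with the following property. For every family of circuits of size polynomial in $d$, the difference between its acceptance probabilities on these two inputs tends to zero:

- *LWE input:* $d^K$ pairs $(a_i,\langle a_i,\sigma\rangle+e_i\bmod q)$. Here $\sigma\in\{0,1\}^d$ and $a_i\in\mathbb Z_q^d$ are uniform, the $e_i$ follow the error distribution, and all are independent.
- *Uniform input:* $d^K$ independent uniform elements of $\mathbb Z_q^d\times\mathbb Z_q$.

Regev (2009) reduced worst-case lattice problems to LWE. Brakerski et al. (2013) and Micciancio (2018) reduced LWE to its version with a binary secret. By these reductions, (H) follows if polynomial-size quantum circuits cannot approximate the length of a shortest lattice vector within any polynomial factor in large dimensions. Our proofs use only (H) as stated.

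Fix a twice continuously differentiable distribution function $F$ such that

$$
0<F'\le C,\qquad |F''|\le C,\qquad |F''(x)|\le C(1+|x|)F'(x). \tag{8}
$$

The logistic, probit, and Student links all qualify. By the *randomized design* we mean that $(V,W)$ is standard Gaussian and $A$ is an independent uniform sign. Throughout this section,

$$
k=\lceil n^\kappa\rceil,\qquad p=\lceil n^\lambda\rceil,\qquad 0<\kappa<1,\quad \lambda\ge1,\quad\lambda>2\kappa,
$$

$\alpha<1/2$, and $M$ is sufficiently large in terms of $F$.

**Theorem 5.** Assume (H). Fix $s\in[1,2]$ and $\eta>0$, and put $\theta_n=(k/n)^{s/2}n^{-\eta}$. Let $\mathcal R_n$ be the set of models in $\Theta_s(k)$ with link $F$, the randomized design, and $\theta=\theta_n$.

(i) If a polynomial-time test has level $\alpha$ on $\Theta_s(k)\cap\{\theta=0\}$, then its minimum power over $\mathcal R_n$ is at most $\alpha+o(1)$.

(ii) If a polynomial-time CI has coverage $1-\alpha$ on $\Theta_s(k)$, then its maximum expected length over $\mathcal R_n$ is at least $(1-2\alpha-o(1))\theta_n$.

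Theorems 2, 4, and 5 together determine the optimal exponent.

**Corollary 1.** Assume (H) and let $s\in[1,2]$. The supremum of the exponents $a$ for which a valid polynomial-time CI has expected length $O(n^{-a})$ on $\Theta_s(k)$ is

$$
\min\{1/2,\ s(1-\kappa)/2\}.
$$

Without the restriction on time, it is $\min\{1/2,1-\kappa\}$. Polynomial-time root-$n$ CIs exist if $\kappa<1-1/s$ and do not exist if $\kappa>1-1/s$.

*Remark 2.* The null models in the proof are close to the nominal model in several respects. The vector $(V,W)$ is standard Gaussian, and $P(A=1\mid V,W)\in[1/4,3/4]$. The link satisfies $\|f-F\|_\infty\le C(\theta_n+k/n)$ and $\|f'-F'\|_\infty\to0$.

In these null models, the link and the propensity score oscillate together along $X^\top\beta$. If the phase of the oscillation looks random, the data resemble a randomized experiment with a nonzero effect. Assumption (H) supplies such a phase, but a reduction must also generate the outcomes without knowing $\beta$. We give each secret bit two candidate groups of covariates. The phase uses only the selected groups, whereas the outcome is generated from both. The next lemma shows that the unselected groups are statistically indistinguishable from extra latent noise.

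**Lemma 1.** Let $W'$ be a standard Gaussian vector whose coordinates form $N$ slots of size $B$. Let $O$ be a random element independent of $W'$. Draw $\delta$ by placing $n^{-1/2}$ at one uniformly chosen position in each slot, and put $\tau^2=N/n$. Suppose $h(o,x)\in[0,1]$ and $|\partial_x^2h|\le C_h$ everywhere.

Let $P_\delta$ be the law of $(O,W',y)$ when $y$ has success probability $h(O,\delta^\top W')$. Let $P_0$ be the law when this probability is $\bar h(O)=\mathbb E_Zh(O,\tau Z)$. Then

$$
\chi^2\big(\mathbb E_\delta P_\delta^{\otimes n},P_0^{\otimes n}\big)\le\exp(Ne^{4C_h}/B)-1.
$$

Its proof uses a Hermite expansion, as does the lower bound of Cai, Guo, and Ma (2021).

Theorem 4 benefits from smoothness because (L) keeps the signal away from zero. If weak signals are allowed, no fixed number of derivatives helps.

**Theorem 6.** Assume (H), and fix $\eta>0$ and an integer $R\ge1$. Consider all models (1) satisfying (A1)–(A3), $\theta=0$, $\|\beta\|_2=1$, and $\|f^{(j)}\|_\infty\le1$ for $1\le j\le R$. Any polynomial-time test with level $\alpha$ on these models has power at most $\alpha+o(1)$ at some model (1) with link $F$, the randomized design, $\beta_1=0$, $\|\beta\|_2\le1$, and $\theta=\sqrt{k/n}\,n^{-\eta}$.

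For small $\eta$, the exhaustive test (5) detects these alternatives, by Theorem 1.

## 5. Discussion

For a known smooth link, the error of an initial fit is linear in the covariates up to a quadratic remainder. Balancing $p$ columns therefore suffices. For an unknown monotone link, one must balance functions of every sparse index. There are few enough such functions to leave the minimax rate unchanged, but under (H) no efficient procedure attains that rate in general.

The computational lower bound is conditional, and it determines the exponent rather than the logarithmic factors. The CI constants depend on $M$, and the finite-sample allowance $8\Gamma$ in (5) is conservative. Practical calibration of the procedure in Section 2.3 remains open, as does the optimal length when $k\gg\sqrt p$.

## Appendix: Proofs

### A.1. Preliminary Lemmas

We repeatedly use a consequence of (A2). For a fixed vector $b$, put $G=\{|\tilde X^\top b|\le R,\ |\zeta|\le R\}$. Given $\tilde X$, on $G$,

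$$
\text{the density of }V+\tilde X^\top b\text{ on }[0,1]\text{ is at least }c_1=M^{-1}e^{-M\{(R+1)^2+R^2\}}. \tag{9}
$$

If $\|b\|_2\le4M$, Chebyshev's inequality makes $P(G^c)$ as small as desired, with $R$ depending only on $M$ and the desired bound.

**Lemma A.1.** Assume (A1)–(A3). There is $c_0=c_0(M)>0$ with the following property. Let $T=V+tA+W^\top b$, where $|t|\le M$ and $\|b\|_2\le3M$. There is a randomized function $z^*\in\{-1,0,1\}$ of $X$ such that $P(z^*\ne0)\ge4c_0$. Conditionally on $z^*\ne0$, we have $z^*A\ge1$, the variable $T$ is uniform on $[0,1]$, and $z^*$ is a uniform sign independent of $(T,W)$.

*Proof.* Apply (9) to the vector $(t,b)$, with $P(G^c)\le1/(2M)$. Define the measures $Q_\pm(\cdot)=P\{(T,W)\in\cdot\,,\ \pm A\ge1\}$. Both dominate

$$
\Lambda(dx,dw)=c_1\mathbf 1_{[0,1]}(x)\min_\pm P(\pm A\ge1,\ G\mid W=w)\,dx\,P_W(dw).
$$

By (A3), $\Lambda$ has mass at least $c_1/(2M)$. When $\pm A\ge1$, set $z^*=\pm1$ with probability $(d\Lambda/dQ_\pm)(T,W)$. Set $z^*=0$ otherwise. Then $P\{(T,W)\in\cdot\,,\ z^*=\pm1\}=\Lambda$ for both signs, which gives all the claims. ∎

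**Lemma A.2.** Assume (L), (A1), and $\|\beta\|_2\le M$. With probability $1-o(1)$, we have $D(t)\ge c_2n|\theta-t|$ for all $|t|\le M$ and all $z\in\mathcal Z$ with $\|z\|_1\ge2c_0n$.

*Proof.* Call $i$ regular if $|\beta_1V_i+W_i^\top\gamma|+M|A_i|\le R$. Choose $R$ so that an index is irregular with probability at most $c_0/2$. With probability $1-o(1)$, at most $c_0n$ indices are irregular. The regular indices then carry total weight at least $c_0n$. For a regular index with $z_i\ne0$, we have $|A_i|\ge1$, so (L) gives $|\mu_i-\mu_i^t|\ge M^{-1}e^{-MR^2}|\theta-t|$. ∎

**Lemma A.3.** Consider a model in $\Theta_0(k)$, and let the weights depend only on the covariates and on independent data. Suppose that, with probability $1-o(1)$,

$$
\|z(t)\|_1\ge2c_0n\quad\text{and}\quad |R(t)|\le D(t)/2+n\varrho\qquad\text{for all }t\in\mathcal T.
$$

Then, for large $n$, the estimator (3) is within $C(n^{-1/2}+\varrho)$ of $\theta$ with probability at least $1-\alpha$.

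*Proof.* Let $\rho=4\varrho/c_2+xn^{-1/2}$, and work on the stated event and that of Lemma A.2. If $|t-\theta|\ge\rho$, then $D(t)/2-n\varrho\ge c_2n|t-\theta|/4$. By (2), $S(t)$ has the strict sign of $\theta-t$ unless $|\langle z,\varepsilon\rangle|\ge c_2n|t-\theta|/4$.

By Hoeffding's inequality, the probability that this exception occurs at any such grid point is at most $4\sum_{j\ge0}\exp\{-c_2^2(x+j)^2/8\}$. This is below $\alpha/2$ for a large constant $x$. When all these signs are correct, (3) is within $\rho+n^{-1/2}$ of $\theta$. ∎

**Lemma A.4.** Fix the points $x_i^t$ and a set $I$. Let $\xi_i$ be independent centered variables with $|\xi_i|\le\mathbf 1\{i\in I\}$. With probability at least $1-n^{-2}$, inequality (4) holds with $\xi$ in place of $z$.

*Proof.* An arrangement of $N$ hyperplanes in $\mathbb R^k$ has at most $\sum_{j\le k}2^j\binom Nj\le(2N+1)^k$ faces. Taking $N=\binom n2$, we see that $k$-sparse vectors induce at most $(pn^2)^k\le p^{3k}$ weak orderings of the points. Hence every $\nu\in\mathcal M_t$ is nondecreasing along one of at most $p^{3k}$ fixed permutations.

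Let $\ell=\lceil n^{1/3}\rceil$ and $\bar\nu=\lfloor\ell\nu\rfloor/\ell$, coordinatewise. There are at most $p^{3k}(n+1)^\ell$ possible vectors $\bar\nu$. Moreover,

$$
\nu-\bar\nu=\ell^{-1}\int_0^1\mathbf 1\{\ell(\nu-\bar\nu)>u\}\,du .
$$

Each vector in the integrand is the indicator of a union of at most $\ell$ intervals of the permutation. There are at most $p^{3k}(n+1)^{2\ell}$ such indicators.

For fixed $x$, Hoeffding's inequality gives $P(|\langle\xi,x\rangle|>\sqrt\Gamma\|x\|_I)\le2e^{-\Gamma/2}$. Apply this to all differences $\bar\nu-\bar\nu'$ and all the indicators. The total failure probability is at most $4p^{6k}(n+1)^{2\ell}e^{-\Gamma/2}\le n^{-2}$.

Outside this event, $|\langle\xi,\nu-\bar\nu\rangle|\le\sqrt{\Gamma n}/\ell\le\Gamma$. Also $\|\nu-\bar\nu\|_I\le\sqrt n/\ell\le\sqrt\Gamma$. Therefore

$$
|\langle\xi,\nu-\nu'\rangle|\le\sqrt\Gamma\,(\|\nu-\nu'\|_I+2\sqrt\Gamma)+2\Gamma.\qquad∎
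$$

### A.2. Proofs of Theorems 1 and 2

*The imbalance.* Suppose $\mu^t\in\mathcal M_t$. Condition on the covariates, which fixes $z$ and $I$. Apply Lemma A.4 to $\xi_i=\varepsilon_i\mathbf 1\{i\in I\}$, and put $\Delta=\|\hat\mu-\mu^t\|_I$. Since $|\mu_i-\mu_i^t|\le1$, we have $\|\mu-\mu^t\|_I^2\le D(t)$. The least-squares property gives

$$
\Delta^2\le2\sum_{i\in I}(y_i-\mu_i^t)(\hat\mu_i-\mu_i^t)\le2\{\sqrt{D(t)}+\sqrt\Gamma\}\Delta+8\Gamma .
$$

Thus $\Delta\le2\sqrt{D(t)}+4\sqrt\Gamma$. By (4), with conditional probability at least $1-n^{-2}$,

$$
|R(t)|\le2\sqrt{\Gamma D(t)}+8\Gamma\le D(t)/2+10\Gamma. \tag{10}
$$

*The size of the subsample.* Under (A1)–(A3), draw $z_i^*$ independently from Lemma A.1 with $b=0$. Then $z^*\in\mathcal Z$, and $\|z^*\|_1\ge3c_0n$ with probability at least $1-e^{-cn}$. Conditionally on all $(x_i^t,|z_i^*|)$, Lemma A.4 shows that $z^*$ satisfies (4) with probability at least $1-n^{-2}$. By maximality,

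$$
P(|I|\ge3c_0n)\ge1-n^{-2}-e^{-cn}. \tag{11}
$$

*Proof of Theorem 1.* If $\theta=0$, then $D(0)=0$, and (10) gives $|R(0)|\le8\Gamma$. Hoeffding's inequality gives $P(|\langle z,\varepsilon\rangle|>x\mid X_1,\dots,X_n)\le2e^{-2x^2/|I|}$. This proves (i).

For (ii), combine (2), (10), (11), and Lemma A.2. With probability at least $1-\alpha$,

$$
|S(0)|\ge c_2n|\theta|/2-10\Gamma-C\sqrt n .
$$

Since $\Gamma\le C(k\log p+\sqrt n)$, this exceeds the threshold in (5) under the stated condition.

For (iii), condition (L) bounds $\mu_i$ away from $0$ and $1$ on the regular indices of Lemma A.2. By (11), $v=\sum_{i\in I}\mu_i(1-\mu_i)\ge cn$ with probability $1-o(1)$. The conditional Berry–Esseen theorem gives $\langle z,\varepsilon\rangle/\sqrt v\to_dN(0,1)$. The imbalance is at most $8\Gamma=o(\sqrt n)$. The variance estimate differs from $v$ by at most $\sqrt n\Delta\le4\sqrt{n\Gamma}=o(n)$. ∎

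*Proof of Theorem 2.* There are $O(\sqrt n)$ grid points, so the events in (10) and (11) hold at all of them with probability $1-o(1)$. Lemma A.3 with $\varrho=10\Gamma/n$ gives the upper bound.

For the lower bound, we adapt the Gaussian construction of Cai and Guo (2017). Let $(A,Y,W)$ be centered Gaussian, let $V\sim N(0,1)$ be independent, and put $y=\mathbf 1\{V+Y>0\}$. Under $P_0$, the vector $(A,Y,W)$ has identity covariance, so $\theta=0$.

Suppose a mixture of models with a common value $\theta_1$ is within total variation $\epsilon$ of $P_0^{\otimes n}$. Then any valid CI contains both $0$ and $\theta_1$ with $P_0$-probability at least $1-2\alpha-\epsilon$. The alternative $Y=\theta_1A+Z$, with $\theta_1$ a small multiple of $n^{-1/2}$, gives the first term of the rate.

For the second term, form $k-2$ slots of $B=\lfloor(p-2)/(k-2)\rfloor$ coordinates of $W$. Let $\delta$ have the entry $(c'\log p/n)^{1/2}$ at one uniform position in each slot, where $4c'<\min\{1,1-2c\}$. Then $\rho=\|\delta\|_2^2\le1/4$. Under $P_\delta$, change only the covariances $\operatorname{cov}(W,A)=\operatorname{cov}(W,Y)=\delta$. Gaussian conditioning gives

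$$
Y\mid A,W\sim N\big(\theta_1A+(1-\theta_1)\delta^\top W,\ \varsigma^2\big),\qquad
\theta_1=-\frac{\rho}{1-\rho},\quad \varsigma^2=\frac{1-2\rho}{1-\rho}.
$$

The induced binary model has link $\Phi(\cdot/\varsigma)$ and belongs to $\Theta_2(k)$.

Only $(A+Y)/\sqrt2$ is correlated with $W$. By Mehler's formula, the likelihood ratios for one copy of $(A,Y,W)$ satisfy

$$
\mathbb E_0L_\delta L_{\delta'}=(1-2\langle\delta,\delta'\rangle)^{-1}\le e^{4\langle\delta,\delta'\rangle}.
$$

The overlap of two independent supports is binomial with parameters $k-2$ and $1/B$. The chi-squared divergence of the mixture is therefore at most $(1+p^{4c'}/B)^{k-2}-1=o(1)$. Since $|\theta_1|\asymp k\log p/n$, the proof is complete. ∎

### A.3. Proof of Theorem 3

Fix $b$ with $\|b\|_2\le3M$. Put $h=\tilde\beta-b$, $T=V+\tilde X^\top b$, and $U=X^\top\beta=T+\tilde X^\top h$.

*The mean of the update.* For a bin $E$, let $N_E$ be its number of observations, $\pi_E=P(T\in E)$, and $w_E=\mathbb E(N_E-1)_+/N$. By (9), $\pi_E\ge c/\ell$. Since $\pi_E-1/N\le w_E\le\pi_E$, we have $w_E\ge\pi_E/2$ for large $n$. Conditioning on the bin assignments gives

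$$
\mathbb Eg_j(b)=\sum_Ew_E\operatorname{cov}(\tilde X,y\mid T\in E).
$$

Let primes denote an independent copy, and let $\mathbb E_E$ denote expectation given $T,T'\in E$. Put $\Delta=\tilde X-\tilde X'$, and write $f(U)-f(U')=a(U-U')$, with $a=M$ if $U=U'$. Then $0\le a\le M$ and

$$
\mathbb Eg_j(b)=\mathbf Kh+e,\qquad
\mathbf K=\sum_E\frac{w_E}2\mathbb E_E[a\Delta\Delta^\top],\qquad
e=\sum_E\frac{w_E}2\mathbb E_E[a\Delta(T-T')].
$$

By (A1), $\mathbb E(u^\top\tilde X)^2\le M^2$ for unit $u$. Hence $\lambda_{\max}(\mathbf K)\le M^3$ and $\|e\|_2\le M^2/\ell$.

For the smallest eigenvalue, intersect the event $G$ in (9) with $\{|\tilde X^\top\tilde\beta|\le R\}$. On this event, $T\in[0,1]$ implies $|U|\le1+2R$. Thus (L) gives $a\ge c$ when both copies satisfy these conditions. By (A1), $\mathbb E(u^\top\Delta)^2\ge2/M$ and $\mathbb E(u^\top\Delta)^4\le C$. For large $R$, Cauchy–Schwarz then gives $\mathbb E[(u^\top\Delta)^2\mathbf 1_G\mathbf 1_{G'}]\ge1/M$. Consequently, (9) implies

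$$
u^\top\mathbf Ku\ge c\sum_E\frac1{\ell^2\pi_E}\ge c_3>0,
$$

where the last step uses $\sum_E\pi_E^{-1}\ge\ell^2$.

*Concentration.* Keep the bin assignments, but truncate the entries of $\tilde X_i$ in $g_j$ at $K=C\sqrt{\log p}$. For large $C$, this changes nothing with probability at least $1-p^{-2}$. It changes each coordinate of the mean by at most $1/p$.

Adding a point $(x,y)$ to a bin with $m$ members changes its centered sum of products by $\frac m{m+1}(x-\bar x)(y-\bar y)$. Replacing one observation therefore changes a truncated coordinate of $g_j$ by at most $4K/N$. McDiarmid's inequality and a union bound give

$$
\|g_j(b)-\mathbb Eg_j(b)\|_\infty\le C\log p/\sqrt N \tag{12}
$$

with probability at least $1-2p^{-2}$.

*Contraction.* Fold $j$ is independent of $b^{j-1}$, so these bounds apply with $b=b^{j-1}$. Let $x=b+M^{-3}g_j(b)$. Let $\hat S$ be the set of retained coordinates, and put $S=\hat S\cup\operatorname{supp}(\tilde\beta)$.

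The set $S\setminus\hat S$ has at most $k$ elements. If it is nonempty, each of its entries of $x$ is no larger in magnitude than any of the at least $(C_2-1)k$ retained entries where $\tilde\beta$ vanishes. Hence

$$
\|b^j-\tilde\beta\|_2\le\{1+(C_2-1)^{-1/2}\}\,\|(x-\tilde\beta)_S\|_2 .
$$

The eigenvalue bounds and (12) give

$$
\|(x-\tilde\beta)_S\|_2\le(1-c_3M^{-3})\|h\|_2+C\sqrt{(C_2+1)k}\,\log p/\sqrt N .
$$

For large $C_2$, it follows that $\|b^j-\tilde\beta\|_2\le(1-c)\|b^{j-1}-\tilde\beta\|_2+Cr_n$, with $c$ independent of $C_1$. By induction the errors stay below $M+Cr_n\le2M$, so $\|b^j\|_2\le3M$ throughout. For large $C_1$, the final error is at most $Cr_n$. The total failure probability is at most $2Jp^{-2}$. ∎

### A.4. Proof of Theorem 4

Condition on a first sample for which the conclusion of Theorem 3 holds. Then $h=\gamma-\hat\gamma$ satisfies $\|h\|_2\le Cr_n$ and $\|h\|_1\le C\sqrt k\,r_n$. With probability $1-o(1)$, the second sample satisfies

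$$
\max_{i,l}|W_{il}|\le C\sqrt{\log p},\qquad \sum_i(W_i^\top h)^2\le Cnr_n^2 .
$$

*Feasibility.* Fix $t\in\mathcal T$ and draw $z^*$ from Lemma A.1 with $b=\hat\gamma$. Sort the observations by decreasing $T_i$; by (A2), ties have probability zero. Divide them into $m=\lceil100\log n\rceil$ consecutive blocks of size at most $\lceil n/m\rceil$.

Given all $(T_i,W_i)$, the $z_i^*$ are independent and centered. By Hoeffding's inequality, the following hold with probability $1-O(n^{-2})$:

- every partial sum of $z_i^*$ from the start of a block is at most $\sqrt n/2$ in magnitude;
- every partial sum of $z_i^*W_{il}$ from the start of the list is at most $C\sqrt n\log p$ in magnitude.

In each block, set at most $\sqrt n/2$ entries of the majority sign to zero, so that the block sum vanishes. The first constraint in (7) now holds. The sums in the second change by at most $Cm\sqrt{n\log p}$, so it also holds for large $n$. With probability at least $1-e^{-cn}$, the remaining weight is at least $3c_0n-m\sqrt n\ge2c_0n$. A union bound gives $\|z(t)\|_1\ge2c_0n$ on all of $\mathcal T$ with probability $1-o(1)$.

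*The imbalance.* Here $R(t)=\sum_iz_if(T_i+W_i^\top h)$. Let $g(x)=\mathbb Ef(x+r_nZ)$. Condition (L$_s$) and the identity $g''(x)=r_n^{-1}\mathbb E[Z\{f'(x+r_nZ)-f'(x)\}]$ give

$$
\|f-g\|_\infty\le Cr_n^s,\qquad 0\le g'\le M,\qquad \|g''\|_\infty\le Cr_n^{s-2}.
$$

Taylor's formula yields

$$
|R(t)|\le\Big|\sum_iz_ig(T_i)\Big|+\Big|\sum_iz_ig'(T_i)W_i^\top h\Big|+Cnr_n^s .
$$

For $T\in[0,1]$, write $g(T)=g(0)+\int_0^1g'(u)\mathbf 1\{T\ge u\}du$, and similarly for $g'$. By (7), the first sum is at most $\sqrt n$. The second is at most

$$
(M+Cr_n^{s-2})\,\|h\|_1\sqrt n\log^2p\le Cnr_n^s .
$$

Lemma A.3 with $\varrho=C(n^{-1/2}+r_n^s)$ gives the coverage.

*Running time.* The procedure consists of $J$ updates and $O(\sqrt n)$ linear programs. It tolerates rounding the inputs to precision $p^{-C}$ for large $C$. The bin boundaries then move by a negligible fraction of the bin width, and the arguments of $f$ change by $o(1/n)$. On the support of $z^*$ the $T_i$ are uniform, so their order and their membership in $[0,1]$ are preserved with probability $1-o(1)$. ∎

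### A.5. Proof of Lemma 1

A nonnegative function $u$ on $\mathbb R$ with $|u''|\le C_h$ satisfies $(u')^2\le2C_hu$. Applying this to $h$ and $1-h$ gives $(\partial_xh)^2\le4C_hh(1-h)$. The Gaussian Poincaré inequality and Jensen's inequality then give

$$
\operatorname{var}_Zh(O,\tau Z)\le4C_h\tau^2\,\bar h(O)\{1-\bar h(O)\}.
$$

The variables $\delta^\top W'$ and $\delta'^\top W'$ have correlation $\rho=\langle\delta,\delta'\rangle/\tau^2\in[0,1]$. In the Hermite expansion of the covariance below, the term of degree $j\ge1$ carries the factor $\rho^j\le\rho$. The one-observation likelihood ratios therefore satisfy

$$
\mathbb E_0L_\delta L_{\delta'}
=1+\mathbb E\frac{\operatorname{cov}\{h(O,\delta^\top W'),h(O,\delta'^\top W')\mid O\}}{\bar h(O)\{1-\bar h(O)\}}
\le1+4C_h\langle\delta,\delta'\rangle,
$$

where $0/0=0$. For independent $\delta,\delta'$, the variable $n\langle\delta,\delta'\rangle$ is binomial with parameters $N$ and $1/B$. Hence

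$$
1+\chi^2\le\mathbb Ee^{4C_hn\langle\delta,\delta'\rangle}\le(1+e^{4C_h}/B)^N.\qquad∎
$$

### A.6. Proof of Theorem 5

*Step 1: Parameters.* Let $\eta_0=\min(\eta,\kappa)/2$, and set

$$
d=\lceil n^{\eta_0}\rceil,\quad m=\Big\lfloor\frac{k-2}{2d}\Big\rfloor,\quad
B=\Big\lfloor\frac{p-2}{2dm}\Big\rfloor,\quad
\tau=\sqrt{\frac{dm}n},\quad \omega=\sqrt{\frac nm}\log n .
$$

Then $\tau^2\asymp k/n$, $dm/B\to0$, and

$$
\theta_n\log n\le\theta_n\omega\le\theta_n\omega^s\le Cd\,n^{-\eta}\log^2n\to0. \tag{13}
$$

Take $2dm$ disjoint slots of $B$ coordinates of $W$. Arrange them in groups of $m$ slots, indexed by $(j,v)\in\{1,\dots,d\}\times\{0,1\}$. Choose one coordinate uniformly from each slot. Let $u_{jv}$ have entries $m^{-1/2}$ at the chosen coordinates of group $(j,v)$, and zeros elsewhere. These $2d$ vectors are orthonormal. For $\sigma\in\{0,1\}^d$, define

$$
\delta_\sigma=\sqrt{m/n}\sum_ju_{j\sigma_j},\qquad \bar\delta=\delta_\sigma+\delta_{\mathbf 1-\sigma}.
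$$

The vector $\bar\delta$ does not depend on $\sigma$, and it has at most $k-2$ nonzero entries.

*Step 2: The null models.* Fix a smooth function $\psi$ with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put

$$
\bar F(x)=\tfrac12\{F(x+\theta_n)+F(x-\theta_n)\},\qquad
\Psi(x)=2\psi(x/\log n)\{F(x+\theta_n)-F(x-\theta_n)\},
$$

$$
H(x,\varphi)=\bar F(x)+\Psi(x)\sin2\pi\varphi,\qquad f(x)=\mathbb EH(x+\tau Z,\omega x).
$$

By (8), $|\Psi|+|\Psi'|\le C\theta_n$ and $|\Psi''|\le C$. For $|x|\le2\log n$, the function $F'$ varies by a factor $1+O(\theta_n\log n)$ on $[x-\theta_n,x+\theta_n]$. With (13), this gives, for large $n$ and all $x$,

$$
|\Psi'|+2\pi\omega|\Psi|\le C\theta_n\omega\bar F'\le\bar F'/2. \tag{14}
$$

Thus $H(\cdot,\varphi)$ is increasing and agrees with $\bar F$ outside a compact set. It follows that $0\le H\le1$. Also $|\partial_x^2H|\le C$.

By (14), $f'(x)\ge\frac12\mathbb E\bar F'(x+\tau Z)$. Condition (8) implies $F'(x)\ge ce^{-Cx^2}$, so $f$ satisfies (L).

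For smoothness, write $f(x)=\mathbb E\bar F(x+\tau Z)+r(x)$, where $r(x)=\sin(2\pi\omega x)\,\mathbb E\Psi(x+\tau Z)$. The first summand has bounded first and second derivatives. The second satisfies $\|r'\|_\infty\le C\theta_n\omega$ and $\|r''\|_\infty\le C(1+\theta_n\omega^2)$. Hence

$$
\frac{|r'(u)-r'(v)|}{|u-v|^{s-1}}\le(2\|r'\|_\infty)^{2-s}\|r''\|_\infty^{s-1}
\le C\{(\theta_n\omega)^{2-s}+\theta_n\omega^s\}\le C .
$$

So $f$ satisfies (L$_s$). The same decomposition gives the bounds in Remark 2.

Let $P^0_{\delta_\sigma}$ be the following model. The vector $(V,W)$ is standard Gaussian, and $U=V+\delta_\sigma^\top W$. Given $(V,W)$, the variables $A\in\{-1,1\}$ and $y$ are independent, with

$$
P(A=a\mid V,W)=\tfrac12+\tfrac a4\sin2\pi\omega U,\qquad P(y=1\mid V,W)=f(U).
$$

The design is sub-Gaussian, and $\mathbb EA=0$. The covariance vector between $A$ and $(V,W)$ has norm at most $1/2$, so (A1) holds. The density of $V$ given $(A,W)$ is at least $\phi/3$, which gives (A2). The expectation in (A3) is at least $1/4$. Thus $P^0_{\delta_\sigma}\in\Theta_s(k)$, with $\theta=0$.

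*Step 3: The reduction.* Apply (H) with $K$ so large that $3d^{1-K}\le n^{-2}$. Draw the vectors $u_{jv}$ once. Transform each of $n$ input pairs $(a,b)$ as follows, using fresh randomness.

1. Add independent uniform $[0,1)$ variables to the entries of $(a,b)$ and divide by $q$. Call the result $(\tilde a,\tilde b)\in[0,1)^{d+1}$.
2. For each $j$, draw $G_{j0}\sim N(0,1)$. Draw $G_{j1}$ from the standard normal law conditioned on $(\log n)G_{j1}\equiv(\log n)G_{j0}+\tilde a_j\pmod1$.
3. Let $W$ be $\sum_{j,v}G_{jv}u_{jv}$ plus an independent standard Gaussian vector on the orthogonal complement of the $u_{jv}$. Draw $V\sim N(0,1)$.
4. Put $\varphi=\omega V+(\log n)\sum_jG_{j0}+\tilde b\pmod1$.
5. Independently draw $A\in\{-1,1\}$ with $P(A=1)=\frac12+\frac14\sin2\pi\varphi$, and $y$ with success probability $H(V+\bar\delta^\top W,\varphi)$.

The output is $(V,A,W,y)$. No step uses $\sigma$.

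By Poisson summation, the density of $(\log n)Z\bmod1$ is $1+O(e^{-2\pi^2\log^2n})$. Under both inputs, the vectors $\tilde a$ are independent and uniform. Therefore, conditionally on the $u_{jv}$ and on $\sigma$ when it is present, the $n$ vectors $(V,W)$ are within total variation $o(1)$ of independent standard Gaussian vectors.

*Step 4: Uniform input.* Here $\varphi$ is uniform and independent of $(V,W)$. Thus $A$ is an independent uniform sign, and $\mathbb E(\sin2\pi\varphi\mid V,A,W)=A/4$. If $x=V+\bar\delta^\top W$ satisfies $|x|\le\log n$, then

$$
P(y=1\mid V,A,W)=\bar F(x)+\tfrac A2\{F(x+\theta_n)-F(x-\theta_n)\}=F(x+\theta_nA).
$$

The restriction on $x$ holds for all $n$ observations with probability $1-o(1)$. The output is therefore within total variation $o(1)$ of a mixture of samples from models in $\mathcal R_n$, with $\gamma=\bar\delta$.

*Step 5: LWE input.* Modulo one, $\tilde b$ is within $d^{-K}+(d+1)/q\le n^{-2}$ of $\langle\tilde a,\sigma\rangle$. Since the $\sigma_j$ are integers,

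$$
(\log n)\sum_jG_{j0}+\langle\tilde a,\sigma\rangle\equiv(\log n)\sum_jG_{j\sigma_j}=\omega\,\delta_\sigma^\top W\pmod1 .
$$

Thus $\varphi$ is within $n^{-2}$ of $\omega U$ modulo one. The two success probabilities in the reduction are Lipschitz in $\varphi$ with a bounded constant. Replacing $\varphi$ by $\omega U$ therefore changes the joint output law by $O(1/n)$. We may then take $(V,W)$ to be exactly Gaussian, at a further cost of $o(1)$.

After these replacements, $A$ has the propensity score of Step 2, and $y$ has success probability

$$
H(U+\delta_{\mathbf 1-\sigma}^\top W,\ \omega U).
$$

Condition on $\sigma$ and $\delta_\sigma$. The positions defining $\delta_{\mathbf 1-\sigma}$ remain independent and uniform in their $dm$ slots. Let $W'$ consist of all coordinates in those slots, and let $O$ consist of $V$, $A$, and the other coordinates of $W$. Then $W'$ is independent of $O$, and $U$ is a function of $O$.

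Apply Lemma 1 with $N=dm$ and $h(O,x)=H(U+x,\omega U)$. Here $\bar h(O)=f(U)$ and $dm/B\to0$. The conditional output law is thus within total variation $o(1)$ of $(P^0_{\delta_\sigma})^{\otimes n}$, uniformly in the conditioning variables.

*Step 6: Conclusion.* Since $n,p\le d^{O(1)}$, the reduction has size polynomial in $d$. It can be carried out in finite precision. The Gaussian and discrete Gaussian draws can be computed to polynomially many bits, and a polynomial-size table of $F$ and $\psi$ gives the success probabilities to accuracy $n^{-2}$. The rounded output changes by $o(1)$ in total variation.

Apply a polynomial-time test of level $\alpha$ to the output. By Step 5, it rejects with probability at most $\alpha+o(1)$ on the LWE input. Suppose its minimum power over $\mathcal R_n$ exceeded $\alpha+c$ for infinitely many $n$. By Step 4, it would reject with probability at least $\alpha+c-o(1)$ on the uniform input. Passing to a subsequence with distinct values of $d$ and fixing the random bits gives circuits that contradict (H). This proves (i).

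For (ii), apply (i) to the test that rejects when the CI excludes zero. At some model in $\mathcal R_n$, the CI contains both $0$ and $\theta_n$ with probability at least $1-2\alpha-o(1)$. ∎

### A.7. Proof of Theorem 6

Repeat Section A.6 with $s=1$ and $\eta_0=\min(\eta/R,\kappa)/2$. Delete $V$ from $U$, from $\varphi$, and from the first argument of $H$, but keep it as an independent covariate. The alternatives become $F(\theta_nA+\bar\delta^\top W)$. The null models have the unit coefficient vector $(0,0,\delta_\sigma^\top/\tau)^\top$ and the increasing link

$$
x\mapsto f(\tau x)=\mathbb E\bar F\{\tau(x+Z)\}+\sin(2\pi\tau\omega x)\,\mathbb E\Psi\{\tau(x+Z)\}.
$$

Move derivatives onto the Gaussian density. The derivatives of orders $1,\dots,R$ of the first expectation are $O(\tau)$. Those of orders $0,\dots,R$ of the second are $O(\theta_n)$. Since $\tau\omega=\sqrt d\log n$, every derivative of the link of order $1,\dots,R$ is at most

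$$
C\{\tau+\theta_n(\sqrt d\log n)^R\}\to0 .
$$

The null models therefore belong to the stated class for large $n$, and the remaining steps are unchanged. ∎
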